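# Abstraction by Imitation: A Short Proof of the Dearden–Boutilier Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dearden and Boutilier showed that an optimal policy for an abstract Markov decision process (MDP) loses at most $\beta\delta/(1-\beta)$ in the original problem. Here $\beta$ is the discount factor and $\delta$ is the largest reward span of a cluster of states. We prove this bound, with the same hypotheses and constant, using only the linear equation for the value of a fixed policy. The idea is to build an abstract policy that imitates the concrete optimum at the most promising state of each cluster. No optimality equation, value iteration or policy improvement theorem is needed.

**Keywords:** Markov decision processes, abstraction, state aggregation, error bounds

## 1 Introduction

A planner that describes its world with $n$ propositions faces an MDP with $2^n$ states. Dearden and Boutilier [2] reduce this problem by deleting propositions, so that states are merged into *clusters*. The smaller MDP is solved, and the action chosen for a cluster is executed at each of its states. Their main result [2, Theorem 3.9] bounds the resulting loss by $\beta\delta/(1-\beta)$. Its proof uses two inductions on the horizon, one for policy evaluation and one for value iteration, followed by limits and a correction for the initial reward.

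The difficulty is that the concrete optimum may act differently at states of the same cluster. It is then not one of the policies that the abstract optimum is known to dominate. Two standard arguments deal with this more economically than the original proof.

The first uses the *Bellman residual* bounds of MacQueen [10], Porteus [11] and Williams and Baird [14]; see also Whitt [13]. The abstract optimality equation shows that the abstract value function nearly solves the concrete optimality equation. This is the shortest earlier route we know, and it remains in use, for example in Tercan, Shehab and Ozay [12, Theorem 4].

The second replaces each reward by that of its cluster and applies the *simulation lemma* [6, 9]. One must first know that the abstract solution is optimal among all concrete policies for the altered rewards [4]. That is the case $\delta=0$ of the theorem, which already contains the difficulty.

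In this paper, we instead convert the concrete optimum into an abstract policy, by copying its action at one state of each cluster. This has two advantages:

(a) abstract optimality is used only through its definition, that no abstract policy does better; and

(b) one linear identity gives both of the required value estimates, with the factor $\beta$ included.

The ingredients have precedents. The estimate for a fixed policy is the usual simulation-lemma calculation. Removing a decision rule's dependence on irrelevant information goes back to Blackwell [1], and bounding a cluster by its best case underlies the interval models of Dean, Givan and Leach [3]. Isaza *et al.* [5] compare concrete and abstract policies directly, with an error term for action abstraction. What we add is the observation that the fixed-policy calculation needs agreement at just one extremal state, and that this agreement can be arranged in advance.

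Section 2 fixes the model. Section 3 constructs the abstraction and proves the theorem. Section 4 treats inexact transitions, and Section 5 compares the argument with the residual proof.

## 2 MDPs and Action Descriptions

### 2.1 Policies and Values

An MDP has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $\Pr(t|a,s)$, a reward function $R:\mathcal S\to\mathbb R$, and a discount factor $0<\beta<1$. As in [2], a *policy* is a map $\sigma:\mathcal S\to\mathcal A$. Its *value* is

$$V_\sigma(s)=\mathbb E_\sigma\Big[\sum_{n\ge0}\beta^nR(S^n)\ \Big|\ S^0=s\Big],$$

and it is *optimal* if its value is at least that of every policy at every state.

No policy can influence the reward at stage $0$, so we work with the *future value* $U_\sigma=V_\sigma-R$. The difference between two policies at a given state is the same under $U$ as under $V$. Conditioning on the first transition gives

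$$U_\sigma(s)=\beta\sum_{t\in\mathcal S}\Pr(t|\sigma(s),s)\,\big[R(t)+U_\sigma(t)\big].\tag{1}$$

### 2.2 Probabilistic STRIPS Actions

We use the representation of [2], which extends that of Kushmerick, Hanks and Weld [8]. States are truth assignments to a finite set of atoms. An *effect* is a consistent set of literals. Applying it makes those literals true and leaves other atoms unchanged.

An action has one or more *aspects*. Each aspect lists mutually exclusive and exhaustive formulae, called *discriminants*, and attaches a distribution over effects to each of them. When the action is executed at $s$, every aspect independently draws an effect from the distribution whose discriminant holds at $s$. The union of these effects, which is required to be consistent, is applied to $s$.

## 3 Abstract MDPs and their Solutions

### 3.1 Building the Abstraction

Fix a set $\mathcal R$ of *relevant atoms*. Call a discriminant *relevant* if one of its effects mentions an atom of $\mathcal R$. The algorithm of [2] produces a set $\mathcal R$ such that **relevant discriminants mention only relevant atoms**. We assume nothing else about $\mathcal R$.

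**Definition 3.1** The *abstract MDP* has the same action set and discount factor as the original, and the following components.

1. Its states are the *clusters* of concrete states that agree on $\mathcal R$. We write $\widetilde s$ for the cluster containing $s$, and identify it with the restriction of $s$ to $\mathcal R$.
2. Each aspect keeps its relevant discriminants, with irrelevant literals deleted from their effects. If no relevant discriminant holds, the aspect has the empty effect.
3. The reward $\widetilde R(C)$ of a cluster $C$ is the midpoint of the range of $R$ on $C$.

We write $\widetilde{\Pr}$, $\widetilde V$ and $\widetilde U$ for abstract probabilities, values and future values.

**Definition 3.2** The *maximum reward span* is $\delta=\max\{R(s)-R(t):\widetilde s=\widetilde t\,\}$.

The choice of midpoints gives

$$|R(s)-\widetilde R(\widetilde s)|\le\delta/2\qquad\text{for all }s.\tag{2}$$

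Deleting atoms also preserves the dynamics of those that remain. This is the lumpability property [7] observed in [2], and we verify it directly.

**Lemma 3.1** *For every state $s$, action $a$ and cluster $C$,*

$$\widetilde{\Pr}(C|a,\widetilde s)=\sum_{t\in C}\Pr(t|a,s).$$

**Proof** In each aspect, $\widetilde s$ determines which relevant discriminant holds at $s$, if any. If one does, the concrete and abstract aspects draw from the same distribution, apart from irrelevant literals. If none does, neither aspect touches $\mathcal R$. The draws are independent, and restriction to $\mathcal R$ commutes with taking unions and applying effects. So the restriction of the concrete successor has the distribution of the abstract successor. ■

### 3.2 The Error Bound

Say that a concrete policy $\sigma$ and an abstract policy $\tau$ *agree at* $s$ if $\sigma(s)=\tau(\widetilde s)$. Agreement at one well-placed state is enough to compare them everywhere. Put

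$$c=\frac{\beta\delta}{2(1-\beta)}.$$

**Lemma 3.2** *Let $D(s)=U_\sigma(s)-\widetilde U_\tau(\widetilde s)$. If $\sigma$ and $\tau$ agree at some state maximizing $D$, then $D\le c$ everywhere. If they agree at some state minimizing $D$, then $D\ge-c$ everywhere.*

**Proof** Suppose both policies choose $a$ at $s$. Subtracting the abstract version of Equation 1 from the concrete version, and using Lemma 3.1, gives

$$D(s)=\beta\sum_{t\in\mathcal S}\Pr(t|a,s)\,\big[R(t)-\widetilde R(\widetilde t)+D(t)\big].\tag{3}$$

If $s$ maximizes $D$, then (2) yields $D(s)\le\beta(\delta/2+D(s))$, that is, $D(s)\le c$. If $s$ minimizes $D$, it yields $D(s)\ge\beta(-\delta/2+D(s))$, that is, $D(s)\ge-c$. ■

The best place to agree within a cluster does not depend on $\tau$. We can therefore choose these places first and define $\tau$ afterwards.

**Theorem 3.3 (Dearden and Boutilier)** *Let $\pi^*$ be an optimal concrete policy, let $\widetilde\pi$ be any optimal abstract policy, and put $\pi(s)=\widetilde\pi(\widetilde s)$. Then for every state $s$,*

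$$|V_{\pi^*}(s)-V_\pi(s)|\le\frac{\beta\delta}{1-\beta}.$$

**Proof** In each cluster choose a *leader*, a state at which $U_{\pi^*}$ is largest in that cluster. Let $\tau$ assign to each cluster the action that $\pi^*$ takes at its leader.

Since $\widetilde U_\tau(\widetilde s)$ is constant on each cluster, the difference $U_{\pi^*}(s)-\widetilde U_\tau(\widetilde s)$ attains its maximum at a leader, where $\pi^*$ and $\tau$ agree. The policies $\pi$ and $\widetilde\pi$ agree everywhere. Hence, for every $s$,

$$U_{\pi^*}(s)\ \le\ \widetilde U_\tau(\widetilde s)+c\ \le\ \widetilde U_{\widetilde\pi}(\widetilde s)+c\ \le\ U_\pi(s)+2c.\tag{4}$$

The outer inequalities are Lemma 3.2, and the middle one is the optimality of $\widetilde\pi$. Thus $V_{\pi^*}(s)-V_\pi(s)\le2c$, and this difference is nonnegative because $\pi^*$ is optimal. ■

This completes the proof of the main result. Its constant cannot be improved. Take one atom $Q$, with reward $\delta$ when $Q$ is true and $0$ otherwise, and two actions that make $Q$ true and false respectively. With $\mathcal R=\emptyset$ there is one cluster, and both abstract policies are optimal. The one that makes $Q$ false loses exactly $\beta\delta/(1-\beta)$.

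The outer inequalities of (4) use no optimality at all. They therefore also cover an abstract problem that has been only partly solved.

**Corollary 3.4** *Let $\widetilde\pi$ be any abstract policy and put $\pi(s)=\widetilde\pi(\widetilde s)$. For every concrete policy $\sigma$ and state $s$,*

$$V_\sigma(s)-V_\pi(s)\le\Big[\max_\tau\widetilde V_\tau(\widetilde s)-\widetilde V_{\widetilde\pi}(\widetilde s)\Big]+\frac{\beta\delta}{1-\beta}.$$

**Proof** Choose the leaders and $\tau$ using $\sigma$ in place of $\pi^*$, and add the outer inequalities of (4). ■

## 4 Inexact Abstraction

Dearden and Boutilier also consider deleting atoms that have a slight influence on relevant ones. Lemma 3.1 then holds only approximately. Keep the midpoint rewards, and suppose that the abstract transition probabilities satisfy

$$\sum_C\Big|\sum_{t\in C}\Pr(t|a,s)-\widetilde{\Pr}(C|a,\widetilde s)\Big|\le\rho\qquad\text{for all }s,a.$$

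Let $M^+=\max_sR(s)/(1-\beta)$ and $M^-=\min_sR(s)/(1-\beta)$. The same argument recovers their *a priori* bound [2, Proposition 5.4].

**Proposition 4.1** *If $\widetilde\pi$ is optimal for this abstract MDP and $\pi(s)=\widetilde\pi(\widetilde s)$, then for every $s$,*

$$|V_{\pi^*}(s)-V_\pi(s)|\le\frac{\beta\big(\delta+\rho(M^+-M^-)\big)}{1-\beta}.$$

**Proof** The right side of Equation 3 acquires the term

$$\beta\sum_C\Big[\sum_{t\in C}\Pr(t|a,s)-\widetilde{\Pr}(C|a,\widetilde s)\Big]\widetilde V_\tau(C).$$

The bracketed coefficients sum to zero, so we may subtract $(M^++M^-)/2$ from every $\widetilde V_\tau(C)$. Since $M^-\le\widetilde V_\tau\le M^+$, the term has magnitude at most $\beta\rho(M^+-M^-)/2$. The proofs of Lemma 3.2 and Theorem 3.3 now apply with $\delta+\rho(M^+-M^-)$ in place of $\delta$. ■

## 5 Concluding Remarks

### 5.1 Summary

To see what has been saved, put $h(s)=\widetilde V_{\widetilde\pi}(\widetilde s)$. Given Lemma 3.1, the residual proof has five steps:

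1. Prove that the optimal abstract value satisfies the optimality equation, with $\widetilde\pi$ attaining the maximum.
2. Deduce that $\pi$ is greedy for $h$ and that $h$ has concrete residual at most $\delta/2$.
3. Use the residual to bound $V_{\pi^*}-h$.
4. Bound $h-V_\pi$ by the fixed-policy estimate.
5. Perform one more backup to gain the factor $\beta$.

That proof is also short if the theory of dynamic programming is taken as given. The present proof does without that theory. The choice of leaders replaces Steps 1 and 2 and makes Step 3 another instance of the calculation in Step 4. Working with future values removes Step 5. The existence of optimal policies is needed only to state the theorem, as Corollary 3.4 shows.

### 5.2 Future Directions

For inexact abstraction, [2, Theorem 5.3] gives a finer bound in terms of the local variation of the *optimal* abstract value function. We have not reproved that bound, since our argument involves the value function of the imitating policy instead. It would be interesting to know whether it too can be obtained without the optimality equation.
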